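# What Likelihood Gradients Buy: Reference-Set Thresholds for Small-Noise Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior sampling from a fixed set of $N$ prior draws labelled with the likelihood and its derivatives. This is the information used by blended Tweedie and target score estimators. The prior is standard Gaussian on $\mathbb R^d$, and there are $m\le d$ observations with noise level $\sigma\to0$. The forward map has $\beta\ge2$ bounded derivatives and a Jacobian of uniformly full rank. Over all algorithms, and in the worst case over forward maps, we prove:
(i) for fixed $d\ge m\ge2$, with likelihood and gradient labels, the optimal total variation error falls from one to zero at $N\asymp\sigma^{-md/(d+(\beta-1)m)}$, up to a logarithmic factor when $d=m+1$;
(ii) a matching threshold for labels of each higher order below $\beta$, under which Hessians reduce the large-$d$ exponent from $m$ to $m/2$; and
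(iii) for $m\ge2$ and $d\ge m+\lceil3\log_2N\rceil$, there is a class of perturbed linear problems on which no use of the gradients beats plain importance resampling by more than a polylogarithmic factor in $N$.

## 1. Introduction

| Symbol | Meaning |
|---|---|
| $d,\ m$ | number of parameters and of observations, $m\le d$ |
| $\gamma$ | standard Gaussian prior, and its density |
| $G=F-y$ | residual of the forward map $F$ at the data $y$ |
| $\Phi=\lvert G\rvert^2/2$ | misfit; the likelihood is $e^{-\Phi/\sigma^2}$ |
| $\pi$ | posterior at noise level $\sigma$ |
| $\beta$ | number of bounded derivatives of $G$ |
| $X_1,\dots,X_N$ | reference set, i.i.d. from $\gamma$ |
| $k,\ q$ | order of the stored derivatives, and effective order |
| $\sigma_N$ | critical noise level $N^{-q/m-(\beta-q)/d}$ |

Duston and Bui-Thanh [1] sample Bayesian posteriors with a reverse diffusion whose score is computed from a fixed reference set. Each reference point is drawn from the prior and carries its likelihood and its log-likelihood gradient, at the price of one forward and one adjoint solve. Their Tweedie estimator uses only the likelihood. Their blended estimator also uses the gradient, through the Target Score Identity (TSI). In their experiments the blend is better at moderate noise and dimension. Both methods break down at small noise, and the advantage narrows as the dimension grows.

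These observations leave open whether the breakdown comes from the estimator or from the reference set. A gradient points towards the data, so a better algorithm might use it to move a nearly fitting point into the posterior. We determine how much any such algorithm can gain, for smooth forward maps with a Jacobian of uniformly full row rank.

Our contributions are as follows.

- First, Theorem 3.1 gives the critical noise level $\sigma_N$ for every fixed $m\le d$, every $\beta\ge2$, and every label type in Section 3.1. It is sharp up to constants, except for a factor $(\log N)^{1/m}$ when $q=1$ and $d=m+1$. Below the threshold, no algorithm reliably produces even one point that fits the data to within the noise.
- Second, the threshold gives the value of each label (Section 4). For $m\ge2$, the likelihood and its gradient give the same exponent as the residual vector alone, which needs no adjoint solve. When $d>m$, the Hessian improves the exponent.
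- Finally, Theorem 3.2 gives a high-dimensional example with $m\ge2$ on which the idealized Tweedie sampler is optimal, up to logarithms, among all samplers that use likelihood and gradient labels.

### Note on scope

All results are worst-case statements about samplers that make no model evaluations after the reference set is built. The lower bounds cover every blending rule, gate, integrator and distilled network built from the stated labels. The matching upper bound uses a different sampler, and we do not claim that the blend of [1] attains it.

## 2. Relation to Prior Work

The TSI is due to De Bortoli et al. [3]. Variance-optimal combinations with Tweedie's formula appear in [1, 4]. A matrix-valued version based on Hessians, with reference points from the target, appears in [2]. These works optimize within a family of estimators. We bound all procedures that have access to a labelled prior sample.

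Importance sampling needs about $\exp \mathrm{KL}(\pi\|\gamma)$ draws [5], which is of order $\sigma^{-m}$ here. Its small-noise degeneracy is analyzed in [6, 7]. These are the closest earlier results. They concern reweighting, and so do not constrain an algorithm that moves away from the reference points, as the blend does.

Holzmüller and Bach [8] determine the information complexity of sampling from a general smooth log-density on a cube, with freely chosen evaluation points. For a log-density of norm $\sigma^{-2}$, their rate corresponds to $\sigma^{-2d/\beta}$ evaluations. Query complexity has also been studied for Gaussian tilts [9] and for level-set approximation [11]. Recovery of a whole function from i.i.d. points is treated in [10]. In our problem the points are prior draws, the likelihood has least-squares form, and only a few places on a level set of codimension $m$ must be located. The order of the labels then enters the exponent. We know of no earlier lower bound for arbitrary algorithms in this setting.

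Several ingredients are borrowed. Accepting nearly fitting prior draws and correcting them with a local model is the idea of regression-adjusted approximate Bayesian computation [12]; see also [13]. The limiting measure on the level set is classical [14]. Lower bounds from independent random bumps go back to Bakhvalov; see [17]. What we add is a family of bumps that the likelihood derivatives cannot see, and a bound on what accidental clusters of reference points reveal.

## 3. Theory: From Labels to Thresholds

### 3.1 The reference-set model

Fix integers $1\le m\le d$ and $\beta\ge2$, and a constant $L\ge2$. Let $\mathcal G$ be the set of $G\in C^\beta(\mathbb R^d;\mathbb R^m)$ such that, for all $x$,
$$
|G(0)|\le L,\qquad \|D^jG(x)\|\le L\quad(1\le j\le\beta),\qquad DG(x)DG(x)^\top\succeq L^{-2}I .
$$
Norms of derivatives are operator norms. The posterior is $\pi\propto e^{-\Phi/\sigma^2}\gamma$. Writing $x=(u,w)\in\mathbb R^m\times\mathbb R^{d-m}$, our lower bounds use only the subclass
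$$
\mathcal G_0=\Big\{G(x)=u-b+\Delta(x):\ |b|\le1,\ \ \sup_x\|D^j\Delta(x)\|\le\tfrac12\ \ (0\le j\le\beta)\Big\}.
$$

We consider two kinds of labels at each $X_i$.

- **Likelihood labels of order $k$**, for $1\le k\le\beta-1$, are the derivatives of $\Phi$ of orders $0,\dots,k$. Their *effective order* is $q=k$ if $m\ge2$, and $q=k+1$ if $m=1$.
- **Forward labels of order $k$**, for $0\le k\le\beta-1$, are the derivatives of $G$ of orders $0,\dots,k$. Their effective order is $q=k+1$.

For a Gaussian prior, the posterior score estimators of [1] are functions of likelihood labels of order one.

A *sampler* is a measurable map from the labelled reference set and an independent random seed to points $Z_1,\dots,Z_M\in\mathbb R^d$. It may depend on $\sigma$ and the class parameters. Define
$$
\mathcal E_M(N,\sigma)=\inf_{\text{samplers}}\ \sup_{G\in\mathcal G}\ \mathrm{TV}\big(\mathrm{Law}(Z_1,\dots,Z_M),\ \pi^{\otimes M}\big),
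$$
where the law includes the randomness of the reference set.

A function *vanishes to order $j$* at a point if its derivatives of orders $0,\dots,j-1$ are zero there. Unless stated otherwise, constants $c,C$ depend only on $m,d,\beta,L$.

### 3.2 The threshold

**Theorem 3.1 (Critical noise level).** *Fix $m,d,\beta,L,M$ and a label type of effective order $q$. Put*
$$
\boxed{\ \sigma_N=N^{-q/m-(\beta-q)/d}\ }
$$
*Let $\underline\sigma_N=\sigma_N(\log N)^{-1/m}$ if $q=1$ and $d=m+1$, and let $\underline\sigma_N=\sigma_N$ otherwise. Suppose $N\to\infty$ and $\sigma\to0$.*

*(a) If $\sigma/\sigma_N\to\infty$, then $\mathcal E_M(N,\sigma)\to0$.*

*(b) If $\sigma/\underline\sigma_N\to0$, then $\mathcal E_1(N,\sigma)\to1$. Moreover, for every $s=o(\underline\sigma_N)$,*
$$
\sup_{\text{samplers}}\ \inf_{G\in\mathcal G_0}\ \mathbb P\big(|G(Z)|\le s\big)\to0. \tag{3.1}
$$

Two lengths explain the formula. The best reference points lie about $\delta=N^{-1/m}$ from the level set $\{G=0\}$, and their neighbors lie about $h=N^{-1/d}$ away. The labels at such a point supply $q$ terms of a Taylor expansion, and the neighbors approximate the rest. The extrapolation error is $\delta^qh^{\beta-q}$.

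*Proof.* Part (a) is proved in Section 3.3, and (3.1) in Appendix B.4. For the first claim of (b), choose $s$ with $\sigma\ll s\ll\underline\sigma_N$. Lemma B.1 gives $\pi(|G|\le s)\to1$ uniformly on $\mathcal G_0$. Together with (3.1), this gives $\mathcal E_1\to1$. ∎

### 3.3 A sampler that attains the threshold

Set
$$
A=\min\{(\sigma/\sigma_N)^{1/(2\beta)},\,N^{1/(2d)}\},\qquad \delta=AN^{-1/m},\qquad h=AN^{-1/d},\qquad \varepsilon=\delta^qh^{\beta-q}.
$$
Under the hypothesis of (a), we have $A\to\infty$ and $\delta\le h\to0$. Also $\varepsilon=A^\beta\sigma_N=o(\sigma)$ and $\varepsilon/\delta\le h^{\beta-1}\to0$. For $H\succeq0$ with pseudoinverse $H^+$, write $\Sigma(H)=H^++I-H^+H$.

**Algorithm 1 (Select, extrapolate, perturb).**

1. Among the first $\lfloor N/2\rfloor$ reference points, take the first $M$ with $|G|\le\delta$. Call them *anchors*. The *neighbors* of an anchor $X$ are the points of the second half that lie in $B(X,h)$.
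2. For each anchor $X$, choose a polynomial map $\tilde T:\mathbb R^d\to\mathbb R^m$ of degree at most $\beta-1$ such that:
   - $\tilde T$ produces the same labels at $X$ as $G$;
   - $\|D^j\tilde T(X)\|\le L$ for $j\ge1$, and $D\tilde T(X)D\tilde T(X)^\top\succeq L^{-2}I$;
   - at every neighbor, $\big||\tilde T|^2-|G|^2\big|\le5L^2h^{\beta+1}$ for likelihood labels, or $|\tilde T-G|\le Lh^\beta$ for forward labels.
3. Let $\tilde p$ be a zero of $\tilde T$ nearest to $X$, and let $\tilde H=D\tilde T(\tilde p)^\top D\tilde T(\tilde p)$.
4. Output $Z\sim\mathcal N(\tilde p,\sigma^2\Sigma(\tilde H))$, independently for each anchor.

If a step fails, output zeros. The Taylor polynomial of $G$ at $X$ satisfies the conditions of step 2. All conditions are semialgebraic, so the choices can be made measurably.

*Proof of Theorem 3.1(a).* All limits are uniform on $\mathcal G$. Let $\Pi$ be the nearest-point projection onto $\{G=0\}$, and let $H=DG^\top DG$.

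By Lemma A.2(i), the binomial number of candidates in step 1 has mean at least $cA^m\to\infty$. So $M$ anchors exist with probability tending to one. Given this event, they are i.i.d. from $\gamma(\cdot\mid|G|\le\delta)$. Lemma A.3 shows that, with probability tending to one, each anchor satisfies
$$
|\tilde p-\Pi X|\le C\varepsilon=o(\sigma),\qquad \|\tilde H-H(\Pi X)\|\le C\varepsilon/\delta=o(1).
$$

Both matrices have rank $m$, with nonzero eigenvalues in $[(2L)^{-2},(2L)^2]$. On this compact set, $\Sigma$ is continuous and uniformly positive definite. The Gaussian in step 4 is therefore within $o(1)$, in total variation, of $\mathcal N(\Pi X,\sigma^2\Sigma(H(\Pi X)))$. By Lemma A.2, the average of the latter over $X$ is within $o(1)$ of $\pi$. Adding the errors of the $M$ anchors proves the claim. ∎

### 3.4 A high-dimensional example

The posterior Tweedie estimator of [1] is the exact score of the diffused, likelihood-weighted empirical measure. With exact initialization and integration, its sampler is *importance resampling*: it returns $X_i$ with probability proportional to $e^{-\Phi(X_i)/\sigma^2}$.

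**Theorem 3.2 (Gradients gain at most logarithms).** *Fix $m\ge2$ and $\beta\ge2$.*

*(a) For every $d\ge m$, $G\in\mathcal G_0$ and $\sigma\le1$, importance resampling has total variation error at most $C/(N\sigma^m)$, where $C$ depends only on $m$.*

*(b) Let $N\to\infty$ with $d=d(N)\ge m+\lceil3\log_2N\rceil$, and suppose $N\sigma^m(\log N)^{3\beta m}\to0$. Then every sampler that uses likelihood labels of order one has worst-case total variation error on $\mathcal G_0$ tending to one.*

*Proof.* Write $\mathcal L=e^{-\Phi/\sigma^2}\le1$ and $\mathcal Z=\int\mathcal L\,d\gamma$. By Jensen's inequality, the density of the resampled point with respect to $\pi$ is
$$
N\mathcal Z\ \mathbb E\Big[\Big(\mathcal L(x)+\sum_{i<N}\mathcal L(X_i)\Big)^{-1}\Big]\ \ge\ \frac{N\mathcal Z}{1+N\mathcal Z}.
$$
The error is thus at most $1/(1+N\mathcal Z)$, and $\mathcal Z\ge c\sigma^m$ by Lemma B.1. Part (b) is proved in Appendix B.5. ∎

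**Remark 3.3.** For $m\ge2$, the lower bounds with $q=1$ remain true for a richer set of labels. Each $X_i$ may carry $G(X_i)$ and any $m-1$ adjoint products $DG(X_i)^\top e$, with the directions $e$ chosen from the reference points and their residuals. See Appendix B.2.

## 4. Results for Common Labels

Theorem 3.1 places the critical reference size at $N=\sigma^{-\alpha}$, where $\alpha=md/(qd+(\beta-q)m)$.

| Stored at each prior draw | $q$ | $\alpha$ | $\lim_{d\to\infty}\alpha$ |
|---|---|---|---|
| residual vector | 1 | $\frac{md}{d+(\beta-1)m}$ | $m$ |
| likelihood and gradient ($m\ge2$) | 1 | $\frac{md}{d+(\beta-1)m}$ | $m$ |
| residual and $m-1$ adjoint products | 1 | $\frac{md}{d+(\beta-1)m}$ | $m$ |
| residual and full Jacobian | 2 | $\frac{md}{2d+(\beta-2)m}$ | $m/2$ |
| likelihood, gradient and Hessian ($m\ge2$, $\beta\ge3$) | 2 | $\frac{md}{2d+(\beta-2)m}$ | $m/2$ |
| likelihood and gradient ($m=1$) | 2 | $\frac{d}{2d+\beta-2}$ | $1/2$ |

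For example, take $m=6$, $d=24$ and $\beta=3$. Reweighting has exponent $6$. The best use of gradient labels has exponent $4$, and the best use of Hessian labels has exponent $8/3$.

## 5. Discussion

The gradient $\nabla\Phi=DG^\top G$ records how the residual changes along its own direction in data space. When $m=1$, that is the whole Jacobian. When $m\ge2$, a step that reduces the residual along this direction can change its other components by an unknown amount of the same order. Only neighboring reference points reveal that amount, and in high dimension they are far away.

This agrees with the trends reported in [1], and it shows that in the worst case they persist for every choice of blending weights. It does not conflict with gains at moderate noise, or with gains for special forward maps such as linear ones.

## 6. Conclusion and Future Work

For smooth, full-rank inverse problems, we have found the exponent of the number of labelled prior draws needed for posterior sampling. Going past it requires more informative labels, a different placement of the reference points, or further structure in the forward map. We leave open the logarithm at $q=1$, $d=m+1$, the threshold when $M$ grows with $N$, and whether a practical score estimator attains the bound.

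## Appendix A. Analysis of the Sampler

Write $\mathcal M=\{G=0\}$, $J=DG$, and $\mathcal H$ for the $(d-m)$-dimensional Hausdorff measure on $\mathcal M$.

**Lemma A.1 (Geometry).** *Let $G\in\mathcal G$ and $r_*=1/(2L^2)$.*

*(i) For all $x$, $\operatorname{dist}(x,\mathcal M)\le L|G(x)|$.*

*(ii) On the $r_*$-neighborhood of $\mathcal M$, the projection $\Pi$ is $C^1$ and 2-Lipschitz. It satisfies $\Pi(p+v)=p$ for normal vectors $v$ at $p$ with $|v|<r_*$. In the coordinates $x=p+J(p)^+a$,*
$$
dx=(1+O(|a|))\det(J(p)J(p)^\top)^{-1/2}\,d\mathcal H(p)\,da,
$$
*where the first factor lies in $[2^{-d},2^d]$.*

*(iii) $\mathcal H(B(0,K))\le C(1+K)^d$ for all $K$, and $\mathcal H(B(0,L^2+1))\ge c$.*

*Proof.* The solution of $\dot x_t=-J(x_t)^+G(x_0)$ has speed at most $L|G(x_0)|$ and reaches $\mathcal M$ at time one. This gives (i).

For $p,p'\in\mathcal M$, Taylor's formula gives $\operatorname{dist}(p'-p,\ker J(p))\le L^2|p'-p|^2/2$. By Federer's criterion [15, Theorem 4.18], $\mathcal M$ has reach at least $L^{-2}$. The properties of $\Pi$ follow from [15, Theorem 4.8] and the inverse function theorem. The map $(p,v)\mapsto p+v$ has Jacobian $\det(I-\mathsf A_v)$, where $\mathsf A_v$ is the shape operator [16]. Here $\|\mathsf A_v\|\le L^2|v|$, which gives (ii).

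For the upper bound in (iii), the tube over $\mathcal M\cap B(0,K)$ lies in $B(0,K+1)$. For the lower bound, (i) gives a point $p_0\in\mathcal M$ with $|p_0|\le L^2$. The tube over $\mathcal M\cap B(p_0,2r_*)$ contains $B(p_0,r_*)$. Compare volumes using (ii). ∎

Let $\mu$ be the probability measure on $\mathcal M$ proportional to $\gamma\det(JJ^\top)^{-1/2}d\mathcal H$. By (iii), its normalizing constant lies in $[c,C]$, and these measures are tight uniformly in $G$.

**Lemma A.2 (Small-noise limits).** *The following hold uniformly on $\mathcal G$.*

*(i) As $\delta\to0$, $\gamma(|G|\le\delta)\asymp\delta^m$. If $X\sim\gamma(\cdot\mid|G|\le\delta)$, then $\mathrm{TV}(\mathrm{Law}(\Pi X),\mu)\to0$.*

*(ii) As $\sigma\to0$, $\mathrm{TV}\big(\int\mathcal N(p,\sigma^2\Sigma(H(p)))\,\mu(dp),\ \pi\big)\to0$.*

*Proof.* Let $\phi(\xi)$ be $\mathbf 1\{|\xi|\le1\}$ or $e^{-|\xi|^2/2}$, and consider the measure $r^{-m}\phi(G/r)\gamma$ as $r\to0$. We have $G(p+J(p)^+a)=a+O(|a|^2)$. Fix a small tube $|a|<a_0$ on which $|G|\ge|a|/2$. Outside it $|G|\ge c$, so the mass there tends to zero.

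Inside the tube, put $a=r\xi$. The density with respect to $d\mathcal H\,d\xi$ is
$$
(1+O(r|\xi|))\,\det(JJ^\top)^{-1/2}\,\gamma\big(p+O(r|\xi|)\big)\,\phi\big(\xi+O(r|\xi|^2)\big).
$$
This is at most $Ce^{-|p|^2/4-|\xi|^2/8}$, whose tails are uniformly small by Lemma A.1(iii). On bounded sets, its $L^1$ distance from $\det(JJ^\top)^{-1/2}\gamma(p)\phi(\xi)$ is $O(r)$. For the indicator, discard a shell of width $O(r)$ to see this.

Thus the total mass stays in $[c,C]$. The normalized measure is within $o(1)$ of the law of $p+rJ(p)^+\xi$, where $p\sim\mu$ and $\xi$ is independent with density proportional to $\phi$. The indicator case is (i).

For (ii), let $\Theta=I-H^+H$ be the tangent projector, and let $\zeta\sim\mathcal N(0,I_d)$ be independent. Define $\Psi(x)=x+\sigma\Theta(\Pi x)\zeta$ on the tube, and $\Psi(x)=x$ elsewhere. Applying $\Psi$ to $p+\sigma J(p)^+\xi$ produces the mixture in (ii), up to an event of vanishing probability. It remains to show that $\Psi$ nearly preserves $\pi$.

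Fix $K$, a vector $|\zeta|\le K$, and the set $E=\{|x|<K,\ |G(x)|<K\sigma\}$. On $E$, the map $\Psi-\mathrm{id}$ is $O_K(\sigma)$-Lipschitz, so $\Psi$ is injective with Jacobian $1+O_K(\sigma)$. Since $J(\Pi x)\Theta(\Pi x)=0$, we also have $G(\Psi x)=G(x)+O_K(\sigma^2)$. Hence $\pi(\Psi x)/\pi(x)=1+O_K(\sigma)$.

The image of $\pi$ is therefore within $\pi(E^c)+O_K(\sigma)$ of $\pi$. Let $\sigma\to0$, and then $K\to\infty$. ∎

**Lemma A.3 (Extrapolation).** *Under the hypothesis of Theorem 3.1(a), with probability tending to one uniformly on $\mathcal G$, each anchor satisfies*
$$
|\tilde p-\Pi X|\le C\varepsilon,\qquad\|\tilde H-H(\Pi X)\|\le C\varepsilon/\delta,
$$
*and the $m$ singular values of $D\tilde T(\tilde p)$ lie in $[1/(2L),2L]$.*

*Proof.* Write $\|f\|_r=\sup_{B(X,r)}|f|$. By scaling and compactness, scalar polynomials of degree at most $2\beta$ satisfy:

- **(P1)** $\|D^jf\|_{2Lr}\le Cr^{-j}\|f\|_r$.
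- **(P2)** $\|f\|_\delta\le C(\delta/h)^j\|f\|_h$ if $f$ vanishes to order $j$ at $X$.
- **(P3)** $\|f\|_r\|g\|_r\le C\|fg\|_r$.

If the neighbors form a $ch$-net of $B(X,h)$, with $c$ small, then (P1) shows that $\|f\|_h$ is at most twice the maximum of $|f|$ over the neighbors. For $|X|\le K$, the net property fails with probability at most $Ce^{-c_KA^d}$. The anchors are uniformly tight, so we may assume that it holds.

Let $T$ be the Taylor polynomial of $G$ at $X$ of degree $\beta-1$, and put $f=|\tilde T|^2-|T|^2$. We claim that
$$
\|f\|_\delta\le C\delta\varepsilon. \tag{A.1}
$$

For forward labels, $\|\tilde T-T\|_h\le Ch^\beta$, and $\tilde T-T$ vanishes to order $q$. Then (P2) gives $\|\tilde T-T\|_\delta\le C\varepsilon$. Since $\|\tilde T+T\|_\delta\le C\delta$, (A.1) follows.

For likelihood labels, $\|f\|_h\le Ch^{\beta+1}$, and $f$ vanishes to order $k+1$. When $m\ge2$ we have $k=q$, and (P2) gives (A.1).

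When $m=1$, we have $G(X)\ne0$ almost surely. Changing the sign of $\tilde T$ does not change the output, so assume $\tilde T(X)=T(X)$. Then $\tilde T-T=f/(\tilde T+T)$ vanishes to order $k+1=q\ge2$. In particular $\nabla(\tilde T+T)(X)=2\nabla G(X)$, so $\|\tilde T+T\|_h\ge ch$ by (P1). Now (P3) gives $\|\tilde T-T\|_h\le Ch^\beta$, and the argument for forward labels applies.

For small $\delta$, the singular values of $D\tilde T$ and $DT$ lie in $[1/(2L),2L]$ on $B(X,3L\delta)$. The flow from Lemma A.1(i), applied to $\tilde T$, shows that $\tilde p$ exists and $|\tilde p-X|\le2L\delta$. At $\tilde p$,
$$
\nabla f=-2DT^\top T,\qquad D^2f=2\tilde H-2DT^\top DT-2\textstyle\sum_aT_aD^2T_a .
$$
By (A.1) and (P1), $|T(\tilde p)|\le C\varepsilon$ and $\|\tilde H-DT^\top DT(\tilde p)\|\le C\varepsilon/\delta$. Since $\delta^\beta\le\varepsilon$, Taylor's formula gives the same bounds with $G$ in place of $T$. Hence $p'=\Pi\tilde p$ satisfies
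$$
|p'-\tilde p|\le C\varepsilon,\qquad\|\tilde H-H(p')\|\le C\varepsilon/\delta .
$$

Because $\tilde p$ is a nearest zero, $X-\tilde p=\tilde H\zeta$ for some $|\zeta|\le C\delta$. Thus $X$ is within $C\varepsilon$ of $p'+H(p')\zeta$, whose projection is $p'$. So $|\Pi X-p'|\le C\varepsilon$, and both bounds follow. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Posterior concentration

**Lemma B.1.** *Let $G\in\mathcal G_0$ and $\sigma\le1$. Then $\int e^{-\Phi/\sigma^2}d\gamma\ge c\sigma^m$, and the law of $(G(x)/\sigma,w)$ under $\pi$ is at most $C\gamma$. The constants depend only on $m$.*

*Proof.* For fixed $w$, the map $u\mapsto G(u,w)$ is the identity plus a contraction. It is a diffeomorphism with Jacobian in $[2^{-m},2^m]$, and $|u|\le|G|+3/2$. So the prior density of $G$ given $w$ is at most $C$ everywhere and at least $c$ on the unit ball. Multiply by $e^{-|G|^2/(2\sigma^2)}$ and normalize. ∎

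### B.2 Perturbations that the labels cannot see

Both lower bounds draw $G$ at random, independently of the reference points, in the form
$$
G(x)=u-b+\sum_Q[\theta_Q]_Q(x). \tag{B.1}
$$
Here $b$ is uniform on the unit ball of $\mathbb R^m$, and $Q$ runs over a countable set of *cells*. For each cell, $\psi\mapsto[\psi]_Q$ is a linear map from a finite-dimensional Euclidean space $\mathcal P$ to smooth $\mathbb R^m$-valued functions. The $\theta_Q\in\mathcal P$ are i.i.d., independent of $b$, with density proportional to $(1-\|\theta\|^2)_+^\nu$. Put $\rho_Q=(1-\|\theta_Q\|^2)^{1/2}$, so that
$$
\mathbb P(\rho_Q\le t)\le Ct^{2\nu+2}. \tag{B.2}
$$

Let $V_Q^0$ be the space of $\psi$ for which $[\psi]_Q$ vanishes to order $q$ at every $X_i$. We define a subspace $V_Q$ and unit vectors $v_i\in\mathbb R^m$ as follows.

- For forward labels, or when $m=1$, let $V_Q=V_Q^0$, and let each $v_i$ be a fixed unit vector.
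- For likelihood labels with $m\ge2$, choose $v_i\perp G(X_i)$ as a measurable function of $G(X_i)$. Let $V_Q$ consist of those $\psi\in V_Q^0$ for which $(I-v_iv_i^\top)[\psi]_Q$ vanishes to order $q+1$ at $X_i$, for every $i$.

Adding an element of $V_Q$ to $\theta_Q$ changes no label. In the second case this follows from Leibniz's rule: $D^q\Phi(X_i)$ involves $D^qG(X_i)$ only through $G(X_i)^\top D^qG(X_i)$. For Remark 3.3, take $q=1$ and choose $v_i$ orthogonal to the $m-1$ adjoint directions instead. Nothing else changes.

Let $\theta_Q^\circ$ be the projection of $\theta_Q$ onto $V_Q$, and put $\bar\rho_Q=(1-\|\theta_Q-\theta_Q^\circ\|^2)^{1/2}\ge\rho_Q$. Suppose each point $z$ is assigned a cell $Q(z)$, measurably in $z$ and the reference points. Define
$$
U(z)=\bar\rho_Q\,\max\big\{|[\psi]_Q(z)|:\ \psi\in V_Q,\ \|\psi\|\le1\big\},\qquad Q=Q(z).
$$

**Lemma B.2.** *For the output $Z$ of any sampler and all $s,\lambda>0$,*
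$$
\mathbb P\big(|G(Z)|\le s,\ U(Z)\ge\lambda s\big)\le C/\lambda ,
$$
*where $C$ depends only on $\nu$ and $\dim\mathcal P$.*

*Proof.* Fix $Q$. Condition on the reference points, the seed, $b$, and all $\theta_{Q'}$ with $Q'\ne Q$. Next condition on the component of $\theta_Q$ orthogonal to $V_Q^0$. This fixes every $G(X_i)$, and hence $V_Q$. Finally, condition on the component in $V_Q^0\cap V_Q^\perp$.

The labels are now fixed. So are $Z$, the event $\{Q(Z)=Q\}$, and the value of $U(Z)$ on that event. The remaining component $\theta_Q^\circ$ has density proportional to $(\bar\rho_Q^2-\|\theta\|^2)_+^\nu$ on $V_Q$. Its marginal along any unit vector has density at most $C/\bar\rho_Q$.

On $\{Q(Z)=Q,\ U(Z)>0\}$, the component of $G(Z)$ along some unit vector therefore has conditional density at most $C/U(Z)$. It follows that
$$
\mathbb P\big(|G(Z)|\le s,\ U(Z)\ge\lambda s,\ Q(Z)=Q\big)\le (C/\lambda)\,\mathbb P(Q(Z)=Q).
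$$
Sum over $Q$. ∎

### B.3 Clusters of reference points

A sampler can search the whole level set for a place where many reference points happen to lie close together. To control this, we use cells at all scales.

Fix $h\le1$, $\nu=d$ and $n=2m(\beta+2)+4$, and assume $N>n$. Let $\mathcal P$ be the polynomial maps $\mathbb R^d\to\mathbb R^m$ of degree at most $n(q+1)$, with the Euclidean norm of the coefficients. A cell of level $j\ge0$ has scale $\ell_j=2^{-j}h$ and a center $c_Q\in\ell_jd^{-1/2}\mathbb Z^d$.

Let $\chi$ be smooth, compactly supported in the open unit ball, and equal to one on $\bar B(0,1/2)$. With $x_Q=(x-c_Q)/\ell_j$, set
$$
[\psi]_Q(x)=a\,2^{-j}\ell_j^\beta\,\chi(x_Q)\,\psi(x_Q).
$$
Cells of one level have bounded overlap, so level $j$ contributes at most $Ca2^{-j}$ to the $C^\beta$ norm of the sum in (B.1). For a small constant $a$, we thus have $G\in\mathcal G_0$.

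Given $z$, list the reference points as $Y_0,Y_1,\dots$ in order of distance from $z$, breaking ties by index. Let $\omega_l$ be the sine of the angle between $Y_{l-1}-z$ and $Y_l-z$, with $\omega_1=0$ if $z=Y_0$. Put
$$
r_l=|Y_l-z|/h,\qquad \bar r_l=\min(r_l,1),\qquad\bar\omega_l=\max(\omega_l,\bar r_l).
$$
Let $j$ be the least level for which $\bar B(z,2\ell_j)$ contains at most $n$ reference points. Then $2^{-j}\ge\bar r_n/4$. Let $Q(z)$ be a cell of that level with $|z-c_Q|\le\ell_j/2$. Finally, put
$$
\varrho=\min(1,2^j\rho_{Q(z)}),\qquad W(z)=\varrho\ \bar r_n^{\,\beta+2}\ \bar r_0^{\,q}\prod_{l=1}^{n-1}\bar r_l^{\,q}\,\bar\omega_l .
$$

**Lemma B.3.** *There is $c_1\in(0,1]$ such that $U(z)\ge c_1h^\beta W(z)$ for all $z$, and $U(z)\ge c_1h^\beta$ when $r_0>2$.*

*Proof.* If $\bar B(z,2\ell_j)$ contains no reference point, then $V_Q=\mathcal P$ and $\bar\rho_Q=1$, and we test with a constant $\psi$. This covers the case $r_0>2$, where $j=0$.

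Otherwise the ball contains exactly $Y_0,\dots,Y_p$, with $p<n$. Work in the variable $x_Q$. Let $f_l$ be an affine function with unit gradient that vanishes at $Y_l$ and has $|f_l(z)|=|z-Y_l|/\ell_j\ge\bar r_l$.

The distance from $z$ to the line through $Y_{l-1}$ and $Y_l$ is
$$
\frac{h^2r_{l-1}r_l\,\omega_l}{|Y_l-Y_{l-1}|}\ \ge\ \frac{hr_{l-1}\omega_l}2 .
$$
So some affine function with unit gradient vanishes on this line and is at least $r_{l-1}\omega_l/2$ at $z$. Let $g_l$ be that function or $f_{l-1}f_l$, whichever is larger in absolute value at $z$. Then $g_l$ vanishes at both points, and $|g_l(z)|\ge\bar r_{l-1}\bar\omega_l/2$.

The polynomial
$$
g=f_p\prod_{l=0}^pf_l^{\,q-1}\prod_{l=1}^pg_l
$$
has bounded coefficients and degree at most $n(q+1)$. It vanishes to order $q$ at $Y_0$, and to order $q+1$ at $Y_1,\dots,Y_p$. If $Y_0=X_i$, it follows that $\psi=v_ig\in V_Q$. Moreover,
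$$
|g(z)|\ge2^{-n}\,\bar r_0^{\,q}\prod_{l=1}^p\bar r_l^{\,q}\bar\omega_l,\qquad 2^{-j}\ell_j^\beta\bar\rho_Q\ge h^\beta(\bar r_n/4)^{\beta+2}\varrho .
$$
The factors of $W$ with $p<l<n$ are at most one, so the lemma follows. ∎

**Lemma B.4 (The level set avoids well-resolved points).** *Let $d>m$, $h=N^{-1/d}$, $0<\tau\le1$ and $s\le h\tau$. Then*
$$
\mathbb P\big(\exists z:\ |G(z)|\le s,\ r_0\le2,\ W(z)\le\tau^q\big)\le C\Lambda\,h^{m-d}\tau^m ,
$$
*where $\Lambda=1+\log(1/\tau)$ if $q=1$ and $d=m+1$, and $\Lambda=1$ otherwise.*

*Proof.* **Step 1: dyadic profiles.** Take such a $z$. Replace each of $\varrho,\bar r_l,\bar\omega_l$ by its maximum with a common $t\in[0,1]$. By continuity, $t$ can be chosen so that the product defining $W$ equals $\tau^q$. Now round each quantity up to a power of two.

This gives a *profile* of dyadic numbers in $(0,1]$, namely $S$, $R_0\le\dots\le R_n$, and $\Omega_l\ge R_l$ for $1\le l<n$. They dominate $\varrho$, $\bar r_l$ and $\bar\omega_l$, and satisfy
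$$
\tau^q\le S\,R_n^{\beta+2}R_0^q\prod_{l=1}^{n-1}R_l^q\Omega_l\le C\tau^q. \tag{B.3}
$$
In particular $R_0\ge\tau$, and the other entries determine $R_0$ up to boundedly many choices. Put $\Omega_*=\min_l\Omega_l$ and $\eta=R_0\Omega_*$. By (B.3), $R_0\Omega_l\ge R_0R_l\ge\tau$ for $1\le l<n$, so $\eta\ge\tau$.

**Step 2: one profile.** Choose $z_0\in\eta hd^{-1/2}\mathbb Z^d$ with $|z-z_0|\le\eta h$. Three events then occur. We bound the probability of each for a fixed profile and a fixed $z_0$.

(a) $|G(z_0)|\le3\eta h$. Given the reference points and all $\theta_Q$, this has probability at most $(3\eta h)^m$, because $b$ is uniform.

(b) If $S<1$, some cell of some level $j$, centered within $2h$ of $z_0$, has $\rho_Q\le2^{-j}S$. By (B.2), this has probability at most $C\sum_j2^{jd}(2^{-j}S)^{2d+2}\le CS^{2d+2}$.

(c) There are distinct reference points $Y_l\in\bar B(z_0,3R_lh)$, for $l=0$ and for each $1\le l\le n$ with $R_l<1$. If $1\le l<n$ and $R_l<1$, then $Y_{l-1}$ also lies within $3hR_{l-1}\Omega_l$ of the line through $z_0$ and $Y_l$.

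To check the last assertion, write $Y_{l-1}=z+\alpha(Y_l-z)+e$, with $|\alpha|\le1$ and $|e|\le hR_{l-1}\Omega_l$. Replacing $z$ by $z_0$ changes $e$ by at most $2\eta h\le2hR_{l-1}\Omega_l$.

Given $Y_l$, event (c) confines $Y_{l-1}$ to a set of volume $C(hR_{l-1})^d\Omega_l^{d-1}$. Integrate over $Y_0,Y_1,\dots$ in that order, sum over the indices of the points, and use $Nh^d=1$. Since $R_l=1$ forces $\Omega_l=1$, event (c) has probability at most
$$
C\,\bar\gamma(z_0)\,R_0^dR_n^d\prod_{l=1}^{n-1}R_l^d\Omega_l^{d-1},\qquad\bar\gamma(z_0)=\sup_{B(z_0,3)}\gamma .
$$

Events (b) and (c) are independent, and $\sum_{z_0}\bar\gamma(z_0)\le C(\eta h)^{-d}$. Multiply the three bounds and sum over $z_0$. Since $\eta^{m-d}R_0^d=R_0^m\Omega_*^{m-d}$, we can eliminate $R_0$ with (B.3). The profile contributes at most
$$
C\,h^{m-d}\tau^m\ \cdot\ S\,R_n^{-m(\beta+2)}\ \Omega_*^{m-d}\prod_{l=1}^{n-1}R_l^{d-m}\,\Omega_l^{d-1-m/q}. \tag{B.4}
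$$

**Step 3: summing over profiles.** Fix an index $l_*$ at which $\Omega_*$ is attained. For each of the $n-2$ other indices, the factor in (B.4) is at most $R_l$. Its sum over dyadic $\Omega_l\ge R_l$ and $R_l\le R_n$ is at most $CR_n^{1/2}$.

At $l_*$, the factor including $\Omega_*^{m-d}$ is
$$
R^{d-m}\Omega^{m-1-m/q}\le R^{d-m}\Omega^{-1/q}.
$$
Its sum over dyadic $\Omega\ge R$ and $\tau\le R\le1$ is at most $C\sum_RR^{d-m-1/q}\le C\Lambda$.

The remaining power of $R_n$ is $(n-2)/2-m(\beta+2)=1$. So the sums over $R_n$ and $S$ converge. ∎

### B.4 Proof of (3.1)

It suffices to bound the probability averaged over the random $G$ of Appendix B.3, uniformly over samplers.

Suppose $d>m$, and take $h=N^{-1/d}$. Enlarging $s$ if necessary, assume $s\ge\sigma_N/N$. Choose $\lambda\to\infty$ with $\lambda s=o(\underline\sigma_N)$, and define $\tau$ by $c_1h^\beta\tau^q=\lambda s$. Since $\sigma_N\le h^\beta$, for large $N$ we have $\tau\le1$, $s\le h\tau$ and $\log(1/\tau)\le C\log N$.

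By Lemma B.3, $U(Z)<\lambda s$ forces $r_0\le2$ and $W(Z)\le\tau^q$. Lemmas B.2 and B.4 now give
$$
\mathbb P(|G(Z)|\le s)\le\frac C\lambda+C\Lambda h^{m-d}\tau^m\le\frac C\lambda+C\Lambda\Big(\frac{\lambda s}{\sigma_N}\Big)^{m/q}\to0 .
$$

Suppose $d=m$, so that $\sigma_N=N^{-\beta/m}$. Take $h=(s/\sigma_N)^{1/(2\beta)}N^{-1/m}$. Then $s/h^\beta\to0$ and $Nh^m\to0$. If $|G(Z)|\le s$ and $r_0\le2$, some reference point has $|G(X_i)|\le4h$. This has probability at most $N(4h)^m$. If $r_0>2$, then $U(Z)\ge c_1h^\beta$, and Lemma B.2 bounds that contribution by $Cs/h^\beta$. ∎

### B.5 Proof of Theorem 3.2(b)

Here $q=1$, and constants depend only on $m$ and $\beta$. Put $d_0=\lceil3\log_2N\rceil$. The cells are the $2^{d_0}$ orthants determined by the signs of $w_1,\dots,w_{d_0}$, and $Q(z)$ is the orthant containing $z$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero on $[-1/2,1/2]$, and one outside $(-1,1)$. Let $\chi$ be a cutoff on $\mathbb R^m$ as in Appendix B.3. Take $\nu=m$, let $\mathcal P$ be the affine maps $\mathbb R^m\to\mathbb R^m$, and set
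$$
\kappa(x)=\prod_{j\le d_0}\chi_0(d_0^2w_j),\qquad[\psi]_Q(x)=a'\,\mathbf 1_Q(x)\,\kappa(x)\,\chi(u/6)\,\psi(u),\qquad a'=a\,d_0^{-3\beta}.
$$
These functions are smooth, because $\kappa$ vanishes near the orthant boundaries. Also $\|D^j\kappa\|\le Cd_0^{3j}$ for $j\le\beta$. For a small constant $a$, we thus have $G\in\mathcal G_0$.

Choose $s\gg\sigma$ and $\lambda\to\infty$ with $N(\lambda s/a')^m\to0$. Let $E=\{|G|\le s,\ \kappa=1\}$. Since $\gamma(\kappa\ne1)\le1/d_0$, Lemma B.1 gives $\pi(E)\to1$ uniformly in $G$. We show that $\mathbb P(Z\in E)\to0$.

With probability at least $1-N^22^{-d_0}\ge1-1/N$, the reference points lie in distinct orthants. Assume this, and suppose that $Z\in E$ and $U(Z)<\lambda s$. Then $|u_Z|\le3$, so $\chi(u_Z/6)=1$.

The orthant $Q=Q(Z)$ must contain a reference point $X_i$ with $|u_i|<6$. Otherwise $V_Q=\mathcal P$ and $U(Z)\ge a'>\lambda s$. Choose a unit vector $e$ with $\langle u_Z-u_i,e\rangle=|u_Z-u_i|$. The map $\psi(u)=v_i\langle u-u_i,e\rangle$ lies in $V_Q$ and has norm at most $7$. Hence
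$$
|u_Z-u_i|\le\frac{7\lambda s}{a'\rho_Q}.
$$

The map $G_Q(u)=u-b+a'\chi(u/6)\theta_Q(u)$ is 2-Lipschitz, and $G_Q(u_Z)=G(Z)$. Therefore
$$
|G_{Q(X_i)}(u_i)|\le \frac{C\lambda s}{a'\rho_{Q(X_i)}} .
$$
Given the reference points and all $\theta_Q$, the vector $G_{Q(X_i)}(u_i)$ is uniform on a ball of radius one. Also $\mathbb E\rho_Q^{-m}\le C$ by (B.2). Summing over $i$ and adding the bound of Lemma B.2,
$$
\mathbb P(Z\in E)\le\frac1N+CN\Big(\frac{\lambda s}{a'}\Big)^m+\frac C\lambda\to0 .
$$
For each sampler, some $G\in\mathcal G_0$ satisfies this bound while $\pi(E)\to1$. Its total variation error therefore tends to one. ∎

## References

[1] A. Duston and T. Bui-Thanh, *Variance-reduced diffusion sampling via target score identity*, arXiv:2601.01594, 2026.

[2] A. Duston and T. Bui-Thanh, *Laplace–Fisher gate identities for optimal matrix-gated blended score estimation*, arXiv:2606.25169, 2026.

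[3] V. De Bortoli, M. Hutchinson, P. Wirnsberger, and A. Doucet, *Target score matching*, arXiv:2402.08667, 2024.

[4] K. Kahouli, R. Elie, K.-R. Müller, Q. Berthet, O. T. Unke, and A. Doucet, *Control variate score matching for diffusion models*, arXiv:2512.20003, 2025.

[5] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab., 28 (2018).

[6] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, *Importance sampling: intrinsic dimension and computational cost*, Statist. Sci., 32 (2017).

[7] C. Schillings, B. Sprungk, and P. Wacker, *On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems*, Numer. Math., 145 (2020).

[8] D. Holzmüller and F. Bach, *Convergence rates for non-log-concave sampling and log-partition estimation*, J. Mach. Learn. Res., 26 (2025).

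[9] *The dimension-free query complexity of exact Gaussian tilting*, arXiv:2612.35381, 2026.

[10] D. Krieg, E. Novak, and M. Sonnleitner, *Recovery of Sobolev functions restricted to iid sampling*, arXiv:2108.02055, 2021.

[11] F. Bachoc, T. Cesari, and S. Gerchinovitz, *The sample complexity of level set approximation*, arXiv:2010.13405, 2020.

[12] M. A. Beaumont, W. Zhang, and D. J. Balding, *Approximate Bayesian computation in population genetics*, Genetics, 162 (2002).

[13] E. Meeds and M. Welling, *Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference*, arXiv:1506.03693, 2015.

[14] C.-R. Hwang, *Laplace's method revisited: weak convergence of probability measures*, Ann. Probab., 8 (1980).

[15] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959).

[16] A. Gray, *Tubes*, 2nd ed., Birkhäuser, 2004.

[17] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.
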